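# A SHORT PROOF OF THE OPTIMALITY THEOREMS FOR DISCOUNTED MARKOV DECISION PROCESSES WITH CONTINUOUS UTILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorems of Kadota, Kurano and Yasuda[9] on the expected utility of the total discounted reward: existence of an optimal policy, the optimality equation, and the characterization of optimal policies. The hypotheses are theirs: countable states, compact action sets, bounded rewards, continuity in the action, and an arbitrary continuous utility. We first optimize only over rules which assign an action to each finite string of states. One telescoping sum then handles all randomized, history-dependent policies. As an application, we recover their theorem on moment optimal stationary policies.

## 1. Introduction

This note concerns Markov decision processes (MDP's) with countable state space and compact action sets, in which the expected utility of the total discounted reward is maximized. Chung and Sobel[5] treated finite MDP's with exponential utility. Kadota, Kurano and Yasuda[9] allowed any continuous utility $g$. Their proof starts from the weak compactness of the set of laws induced by policies, quoted from Borkar[4]. It attaches optimal continuations to histories, repeats this by induction on time, and passes to a limit of policies.

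Other routes are known. Kreps[12] studied general utilities of the state sequence when the action sets are finite. Kertz and Nachman[11] treated non-additive rewards on Borel spaces by weak convergence and selection theorems. For increasing concave or convex utilities, Bäuerle and Rieder[2] add the accumulated reward to the state, solve the finite-horizon problems, enclose the value between two iterations, and select an optimal action measurably. Bhabak and Saha[3] follow the same scheme for countable state semi-Markov models.

In this note we prove the main result of [9], its Theorems 3.1–3.3, with no added hypothesis. The simplification comes from taking the supremum which defines the value function only over *plans*, that is, maps from finite strings of states to actions. The branches of a plan can be chosen independently, so the Bellman equation is immediate. There are only countably many strings, so every choice of maximizing actions is measurable. General policies enter only through their one-step transition law. The proof thus uses no topology on measures, selection theorem, finite-horizon problem, value iteration or fixed point theorem. It does depend on the countability of the state space, and does not replace [2] or [11] for Borel spaces.

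The ingredients are classical, and our contribution is their arrangement. Plans of this kind occur in Dubins and Savage[6] and Hinderer[7], and the accumulated reward serves as a state variable in [2], [9] and [12]. Lemma 2.1 is the textbook first-step argument (Ross[15]) confined to plans. Lemma 3.2 is a form of the "thrifty and equalizing" criterion of [6] and Sudderth[16], and is akin to the performance difference lemma of Kakade and Langford[10].

Section 2 describes the model and the plans. Section 3 proves the three theorems, numbered as in [9]. Section 4 applies them to moment optimality.

## 2. Preliminaries

An MDP consists of a countable state space $S$, action sets $A(i)$, transition probabilities $q_{ij}(a)$ with $\sum_j q_{ij}(a)=1$, and rewards $r(i,a,j)$. As in [9], we assume the following for all $i,j\in S$.

(i) $A(i)$ is a nonempty closed subset of a compact metric space.

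(ii) $q_{ij}(\cdot)$ and $r(i,\cdot,j)$ are continuous on $A(i)$.

(iii) $0\le r(i,\cdot,j)\le M$, where $M$ is a constant.

Write $X_t$ and $\Delta_t$ for the state and the action at time $t$, and $H_t=(X_0,\Delta_0,\dots,X_t)$ for the history. A policy $\pi=(\pi_0,\pi_1,\dots)$ is a sequence of Borel kernels with $\pi_t(A(X_t)\mid H_t)=1$, and $\Pi$ is the set of all policies. A policy and an initial distribution $\nu$ determine a law $P^\nu_\pi$ of the process, under which $\Delta_t$ is drawn from $\pi_t(\cdot\mid H_t)$ and

$$P^\nu_\pi(X_{t+1}=j\mid H_t,\Delta_t)=q_{X_tj}(\Delta_t). \tag{2.1}$$

The expectation is $E^\nu_\pi$, and we write $i$ for $\nu$ when $\nu$ is the point mass at $i$.

Fix $0<\beta<1$ and put $u:=M/(1-\beta)$. Let

$$\mathcal B_{-1}:=0,\qquad \mathcal B_t:=\sum_{k=0}^{t}\beta^k r(X_k,\Delta_k,X_{k+1}),\qquad \mathcal B:=\lim_{t\to\infty}\mathcal B_t\in[0,u].$$

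Given $g\in C[0,u]$, a policy is *$(\nu,g)$-optimal* if it maximizes $E^\nu_\pi g(\mathcal B)$ over $\Pi$. It is *$g$-optimal* if it does so for every $\nu$.

For convenience we extend $g$ by constants to a bounded, uniformly continuous function on the real line, with modulus of continuity $\omega$. The quantities defined below at time $t$ and accumulated reward $s$ do not involve the extension when $0\le s\le(1-\beta^t)u$. This range contains all values of $\mathcal B_{t-1}$.

A *plan* is any map $\sigma$ assigning to each finite string of states $(i_0,\dots,i_t)$ an action in $A(i_t)$. Its domain is countable, so the rule $\Delta_t=\sigma(X_0,\dots,X_t)$ is a policy. The letter $\sigma$ always denotes a plan.

**Lemma 2.1.** *For any bounded Borel function $h$, $i\in S$ and $a\in A(i)$,*

$$\sup_{\sigma:\,\sigma(i)=a}E^i_\sigma h(\mathcal B)=\sum_{j\in S}q_{ij}(a)\,\sup_\sigma E^j_\sigma h\big(r(i,a,j)+\beta\mathcal B\big).$$

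*Proof.* As $\sigma$ ranges over the plans with $\sigma(i)=a$, its continuation $\sigma'(w):=\sigma(i,w)$ ranges over all plans. Under a plan, the probability of a string of states is the product of the transition probabilities along it. Splitting off the first factor gives

$$E^i_\sigma h(\mathcal B)=\sum_j q_{ij}(a)\,E^j_{\sigma'}h\big(r(i,a,j)+\beta\mathcal B\big).$$

The $j$-th expectation depends only on the values of $\sigma'$ at strings beginning with $j$. These sets of strings are disjoint. Hence, for any $\epsilon>0$, a single $\sigma'$ brings all the expectations within $\epsilon$ of their suprema. □

## 3. g-optimality

In this section we express the expected utility of an arbitrary policy by one formula, and read the three theorems from it. For $t\ge0$ and real $s$, define

$$V_t(s,i):=\sup_\sigma E^i_\sigma\, g(s+\beta^t\mathcal B), \tag{3.1}$$

$$Q_t(s,i,a):=\sum_{j\in S}q_{ij}(a)\,V_{t+1}\big(s+\beta^t r(i,a,j),\,j\big). \tag{3.2}$$

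**Lemma 3.1.** *The functions $V_t(\cdot,i)$ and $Q_t(\cdot,i,\cdot)$ are continuous, and*

$$V_t(s,i)=\max_{a\in A(i)}Q_t(s,i,a).$$

*Proof.* By Eq.(3.1), $|V_t|\le\|g\|:=\sup|g|$ and $|V_t(s,i)-V_t(s',i)|\le\omega(|s-s'|)$. Each of the two functions

$$\|g\|\pm Q_t(s,i,a)=\sum_j q_{ij}(a)\Big(\|g\|\pm V_{t+1}\big(s+\beta^t r(i,a,j),j\big)\Big)$$

is a series of nonnegative continuous functions of $(s,a)$, and so is lower semicontinuous. Thus $Q_t$ is continuous. Lemma 2.1 with $h(z)=g(s+\beta^tz)$ reads

$$Q_t(s,i,a)=\sup_{\sigma:\,\sigma(i)=a}E^i_\sigma\, g(s+\beta^t\mathcal B). \tag{3.3}$$

Now maximize over the compact set $A(i)$. □

Put $v(\nu):=\sum_i\nu(i)V_0(0,i)$, and define the loss at time $t$ by

$$D_t:=V_t(\mathcal B_{t-1},X_t)-Q_t(\mathcal B_{t-1},X_t,\Delta_t).$$

By Lemma 3.1, $D_t$ is a bounded nonnegative random variable.

**Lemma 3.2.** *For any $\nu$ and $\pi\in\Pi$, the sequence $m_t:=E^\nu_\pi V_t(\mathcal B_{t-1},X_t)$ is nonincreasing, starts at $v(\nu)$ and tends to $E^\nu_\pi g(\mathcal B)$. Moreover,*

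$$E^\nu_\pi g(\mathcal B)=v(\nu)-\sum_{t=0}^\infty E^\nu_\pi D_t. \tag{3.4}$$

*Proof.* Clearly $m_0=v(\nu)$. By Eq.(2.1) and Eq.(3.2), $m_{t+1}=E^\nu_\pi Q_t(\mathcal B_{t-1},X_t,\Delta_t)$, so that $m_t-m_{t+1}=E^\nu_\pi D_t\ge0$.

Both $V_t(\mathcal B_{t-1},X_t)$ and $g(\mathcal B)$ lie between the minimum and the maximum of $g$ on $[\mathcal B_{t-1},\mathcal B_{t-1}+\beta^tu]$. Hence $|m_t-E^\nu_\pi g(\mathcal B)|\le\omega(\beta^tu)\to0$. Summing the differences gives Eq.(3.4). □

**Theorem 3.1.** *For any $g\in C[0,u]$ there is a plan which is $g$-optimal among all policies. For every $\nu$, the optimal value is $v(\nu)$.*

*Proof.* Define $\sigma$ by recursion on the length of the string. Given $(i_0,\dots,i_t)$ and the actions $a_k=\sigma(i_0,\dots,i_k)$ for $k<t$, put $s=\sum_{k<t}\beta^kr(i_k,a_k,i_{k+1})$. Let $\sigma(i_0,\dots,i_t)$ be any maximizer of $Q_t(s,i_t,\cdot)$.

Under this plan every $D_t$ vanishes almost surely, whatever $\nu$ is. By Eq.(3.4), $\sigma$ attains $v(\nu)$ and no policy exceeds it. □

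To state the other two theorems we recall the notation of [9]. Let $\Phi(j)$ be the set of distributions of $\mathcal B$ under $P^j_\pi$, $\pi\in\Pi$, and let

$$U_t\{g\}(s,i,a,j):=\max_{F\in\Phi(j)}\int g\big(s+\beta^tr(i,a,j)+\beta^{t+1}z\big)F(dz),$$

$$A^*_t(s,i):=\arg\max_{a\in A(i)}\sum_{j\in S}q_{ij}(a)\,U_t\{g\}(s,i,a,j).$$

The integrand is itself a continuous utility of $z$. By Theorem 3.1 for that utility, the maximum over $\Phi(j)$ exists and is attained by a plan. It therefore equals $V_{t+1}(s+\beta^tr(i,a,j),j)$, and

$$\sum_{j\in S}q_{ij}(a)\,U_t\{g\}(s,i,a,j)=Q_t(s,i,a). \tag{3.5}$$

In particular, $A_t^*(s,i)$ is nonempty and compact.

**Theorem 3.2.** *Let $g\in C[0,u]$ and let $\pi^*$ be $(\nu,g)$-optimal. Then, for every $t\ge0$,*

$$E^\nu_{\pi^*}g(\mathcal B)=E^\nu_{\pi^*}\Big\{\max_{a\in A(X_t)}\sum_{j\in S}q_{X_tj}(a)\,U_t\{g\}(\mathcal B_{t-1},X_t,a,j)\Big\}.$$

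*Proof.* By Eq.(3.5) and Lemma 3.1, the right side is $m_t$. Lemma 3.2 and Theorem 3.1 give $v(\nu)\ge m_t\ge E^\nu_{\pi^*}g(\mathcal B)=v(\nu)$. □

**Theorem 3.3.** *Let $g\in C[0,u]$ and $\pi\in\Pi$.*

(i) *For any $\nu$, the policy $\pi$ is $(\nu,g)$-optimal if and only if*

$$P^\nu_\pi\big(\Delta_t\in A^*_t(\mathcal B_{t-1},X_t)\big)=1\quad\text{for all }t\ge0.$$

(ii) *If $\pi_t\big(A^*_t(\mathcal B_{t-1},X_t)\mid H_t\big)=1$ for all $H_t$ and $t\ge0$, then $\pi$ is $g$-optimal.*

*Proof.* By Eq.(3.4) and Theorem 3.1, $\pi$ is $(\nu,g)$-optimal exactly when every $D_t$ vanishes almost surely. By Eq.(3.5) and Lemma 3.1, the event $\{D_t=0\}$ is $\{\Delta_t\in A_t^*(\mathcal B_{t-1},X_t)\}$. This proves (i). A policy as in (ii) satisfies the condition of (i) for every $\nu$. □

This completes the proof of the main result. The next two remarks are not used elsewhere.

**Remark 1.** A classical device gives a policy which satisfies (ii) at every history and depends only on $(t,\mathcal B_{t-1},X_t)$. Fix $t$ and $i$. Like every nonempty compact metric space, $A(i)$ is the image of the Cantor set under a continuous map $\varphi$. Let $c(s)$ be the least maximizer of $Q_t(s,i,\varphi(\cdot))$. If $s_n\to s$, every limit point of $c(s_n)$ is a maximizer at $s$, by Lemma 3.1. So $c$ is lower semicontinuous, and $\varphi(c(s))\in A_t^*(s,i)$ is a Borel function of $s$.

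**Remark 2.** For Lipschitz $g$, the problem can also be reduced to an ordinary discounted MDP on an enlarged state space, with the bounded rewards $\beta^{-t}\big(g(\mathcal B_t)-g(\mathcal B_{t-1})\big)$ (cf. Ávila Pires et al.[1]). This shortcut does not cover every continuous $g$. Take one state, one action, $r=1$ and $\beta=1/2$. Let $g(0)=g(2)=0$ and $g(2-2^{-t})=(-1)^t/(t+1)$ for $t\ge0$, with linear interpolation. Then the positive parts and the negative parts of the increments $g(\mathcal B_t)-g(\mathcal B_{t-1})$ both have infinite sum.

## 4. Moment optimality

Jaquette[8] proved that a finite MDP has a stationary moment optimal policy, and [9] extended this to the present model. We follow the method of [9], which restricts the action sets successively and is credited there to Kurano[13] and Mandl[14]. Eq.(3.3) lets us treat all moments by the same step.

Put $N_n(i,\pi):=(-1)^{n+1}E^i_\pi(\mathcal B^n)$. A policy is *$m$-moment optimal at $i$* if it maximizes $(N_1(i,\pi),\dots,N_m(i,\pi))$ lexicographically over $\Pi$. For $m=0$ every policy qualifies. A policy is *moment optimal* if it is $m$-moment optimal at $i$ for all $m$ and $i$.

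If each $A(i)$ is replaced by a nonempty compact subset $K(i)$, the restricted MDP again satisfies the assumptions of Section 2. Let $\Pi(K,i)$ be the set of policies under which, starting from $i$, almost surely $\Delta_t\in K(X_t)$ for all $t$. These induce from $i$ the same laws as the policies of the restricted MDP. Indeed, the histories with $\pi_t(K(X_t)\mid H_t)<1$ form a Borel null set, on which we may substitute a fixed action of $K(X_t)$.

**Theorem 4.1.** *There are nonempty compact sets $A(i)=A_0(i)\supset A_1(i)\supset\cdots$ such that, for all $m\ge0$ and $i\in S$, the policies which are $m$-moment optimal at $i$ are exactly those of $\Pi(A_m,i)$.*

*Proof.* The case $m=0$ is trivial. Assume the assertion for $m-1$, and let $g(z)=(-1)^{m+1}z^m$ on $[0,u]$. A policy is then $m$-moment optimal at $i$ exactly when it belongs to $\Pi(A_{m-1},i)$ and maximizes $E^i_\pi g(\mathcal B)$ there. We apply Section 3 to this $g$ and to the MDP restricted to $A_{m-1}$.

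All policies of the restricted MDP are $(m-1)$-moment optimal at every state $k$, so from $k$ they have the same moments of order less than $m$. For $0\le s\le(1-\beta^t)u$, the function $g(s+\beta^tz)-\beta^{mt}g(z)$ is a polynomial in $z\in[0,u]$ of degree less than $m$. Hence Eq.(3.3) gives

$$Q_t(s,k,a)=\beta^{mt}Q_0(0,k,a)+c(t,s,k),\qquad a\in A_{m-1}(k),$$

where $c(t,s,k)$ does not depend on $a$. Thus $A^*_t(s,k)=A_0^*(0,k)$. Call this nonempty compact set $A_m(k)$. Theorem 3.3(i) now gives the assertion for $m$. □

The sets $A_m(i)$ can be written explicitly. Let $\mu_n(j)$ be the common value of $E^j_\pi(\mathcal B^n)$ for $\pi\in\Pi(A_n,j)$, with $\mu_0=1$. In the step just made, Lemma 3.1 at $t=s=0$ becomes

$$(-1)^{m+1}\mu_m(i)=\max_{a\in A_{m-1}(i)}(-1)^{m+1}\sum_{j\in S}q_{ij}(a)\sum_{n=0}^m\binom mn\beta^n r(i,a,j)^{m-n}\mu_n(j),$$

and $A_m(i)$ is the set of maximizers. The case $m=2$ gives Theorem 4.1 of [9].

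**Theorem 4.2.** *Under the assumptions of Section 2, some stationary policy is moment optimal.*

*Proof.* By compactness we can choose $f(i)\in\bigcap_m A_m(i)$ for each $i$. The stationary policy $\Delta_t=f(X_t)$ belongs to every $\Pi(A_m,i)$. □
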